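# Kernel Ridge Regression after a School Lottery: A Worst-Case Sample Size of $n/p^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Vijaykumar test for match effects by running kernel ridge regression (KRR) on students seated by random serial dictatorship. Their bootstrap treats students as independent, although the students compete for the same seats. We determine how much this can matter. With $n$ students and $p$ schools, every bounded average obeys a Hoeffding inequality with sample size $n/p^{2/3}$, for any capacities and any distribution of preferences. The exponent is sharp, and it comes from the problem of stacking bricks over the edge of a table. In some markets with no treatment effect, the test rejects with limiting probability $1-O(p^{-1/3})$. For a fixed number of schools with distinct cutoffs, multipliers that respect the capacity constraints restore nominal coverage.

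## 1 Introduction and related work

Singh and Vijaykumar (2023), henceforth SV, construct confidence bands for KRR with independent observations. They apply the bands to ask whether students gain more from schools they rank highly. In that application, one lottery orders the students, and each takes her favorite school with a seat left. Students may be sampled independently, but their treatments are then dependent. One extra applicant displaces a second, who displaces a third, along a chain that can visit every school.

We ask how much information these chains can destroy. A natural guess is none: fixing the number of seats resembles sampling without replacement, which lowers variance. At the other extreme, one student can move about $p$ others, and the bounded differences inequality then guarantees a sample size of only $n/p^2$.

The answer is neither. Let student $i$ have type $\theta_i$ and school $\mu_i$, and let $W=\sum_i a(\theta_i,\mu_i)$ for a score $a$ in $[0,1]$. Our main result is
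$$
\operatorname{Var}W\le \tfrac13\,np^{2/3},\qquad
\mathbb P(|W-\mathbb EW|\ge n\epsilon)\le 2\exp\Big(-\frac{n\epsilon^2}{2p^{2/3}}\Big).
$$
It holds in every finite market, including markets with one seat per school. The variance bound is attained up to a constant whenever $n\ge Cp\log p$. For the average over a subgroup, the worst inflation is of order $p$.

For KRR, the lottery therefore multiplies the error by a factor of order $p^{1/3}$ in the worst case. SV's theorems for independent data are unaffected, but their test for match effects can have size near one. We repair it by solving one triangular system in each bootstrap iteration.

The closest earlier work fixes the set of schools and lets capacities grow. Che and Kojima (2010) and Azevedo and Leshno (2016) derive large-market limits, which Abdulkadiroğlu et al. (2017) use for identification. Agarwal and Somaini (2018), Chen (2021), and Munro (2025) account for random admission cutoffs. Our fixed-$p$ expansion, Lemma B.1, is of this known kind, and its summand is the analogue of Munro's externality-adjusted outcome. Klosin and Roth (2026) study standard errors for complicated designs, with centralized assignment as a motivating case. To our knowledge, neither the sharp dependence on $p$ nor a concentration inequality that covers all such markets was known.

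The main new step is an exact formula. It writes a student's influence on $W$ as a mixture of at most $p$ local redistributions of mass. We bound their effect with the spread argument that Paterson et al. (2009) invented to show that $p$ bricks overhang by $O(p^{1/3})$. We run that argument on the Brownian stopping times of Chacon and Walsh (1976).

Section 2 gives the model and Section 3 the results on inference. Section 4 states the underlying inequalities, and Section 5 describes the extremal markets. Proofs are in the appendices.

## 2 Model and assumptions

There are $p\ge2$ schools with capacities $q_s\in\{1,2,\dots,\infty\}$. At least one, such as the outside option, is unlimited. There are $n\ge2$ students with i.i.d. types $\theta_i\sim P$. A type includes a strict ranking $X_i$ of the schools. Lottery numbers $R_i$ are i.i.d. uniform and independent of types. In increasing order of $R_i$, each student takes a seat at her favorite available school $\mu_i$.

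A student's *list* $\mathcal L(\theta)$ consists of the schools she ranks at or above her favorite unlimited school. We write $\mathbb E_n$ for sample averages and $c,C$ for positive universal constants.

### 2.1 Previous work: A test for match effects

Let $D_i$ indicate that $\mu_i$ is a pilot school. The type includes bounded potential outcomes, and we observe $Y_i=Y_i(D_i)$. The effect of interest is $f_0(x)=\mathbb E\{Y(1)-Y(0)\mid X=x\}$. SV form the pseudo-outcomes
$$
\tilde Y_i=\frac{Y_iD_i}{\pi(X_i)}-\frac{Y_i(1-D_i)}{1-\pi(X_i)} .
$$
We cover both readings of the propensity score. The *population* score is $\mathbb P(D_i=1\mid X_i)$. The *simulated* score is $\mathbb P(D_i=1\mid X_1,\dots,X_n)$, obtained by rerunning the lottery.

Let $k\le\kappa^2$ be a kernel on rankings. Its RKHS $H$ is finite dimensional, but none of our bounds depends on the dimension. Put $T=\mathbb E(k_X\otimes k_X^*)$ and $T_\lambda=T+\lambda$, with sample versions $\hat T$ and $\hat T_\lambda$. The estimator and its pseudo-true target are
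$$
\hat f=\hat T_\lambda^{-1}\mathbb E_n(\tilde Yk_X),\qquad f_\lambda=T_\lambda^{-1}\mathbb E\{f_0(X)k_X\}.
$$
SV's bootstrap draws $g\sim N(0,I-\mathbf 1\mathbf 1^\top/n)$ and computes
$$
\mathfrak B(g)=n^{-1/2}\sum_i g_i\hat V_i,\qquad \hat V_i=\hat T_\lambda^{-1}\{\tilde Y_i-\hat f(X_i)\}k_{X_i}.
$$
For a seminorm $F$, let $\hat t_\alpha$ be the conditional $(1-\alpha)$-quantile of $F\{\mathfrak B(g)\}$. The band is $\{f:\sqrt nF(\hat f-f)\le(1+\delta)\hat t_\alpha\}$, with incremental factor $\delta=0$ or $\delta=1/\log n$. In the test, students are grouped by the highest rank they give a pilot school, and $F(f)$ is the largest absolute group average of $f$. The test reports an effect when the band excludes zero.

### 2.2 Additional assumption: Regular markets

The nonasymptotic bounds need no further conditions on the market. For limit theorems we use the following one.

**Assumption 1 (Regular market).** The law $P$, the number $p$, and the set of unlimited schools are fixed, and $q_s/n\to\bar q_s\in(0,\infty]$. After relabeling the schools, there are cutoffs $0=c_0<c_1\le\dots\le c_K<c_{K+1}=1$ with the following properties. If $\sigma_j(\theta)$ denotes the favorite school outside $\{1,\dots,j\}$, then
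$$
\sum_{j=0}^K(c_{j+1}-c_j)\,P(\sigma_j=s)\quad\text{equals }\bar q_s\text{ for }s\le K\text{ and is below }\bar q_s\text{ for }s>K .
$$
Almost surely, no list contains two schools $s,s'\le K$ with the same cutoff.

The large-market assignment is $\mu_i^\circ=\sigma_j(\theta_i)$ when $c_j<R_i\le c_{j+1}$. Let $\pi^\circ(x)$ be its propensity score. *Overlap* means that $0<\pi^\circ(X)<1$ almost surely.

## 3 Confidence bands with lottery data

### 3.1 Main result: The lottery costs a factor $p^{1/3}$

**Theorem 1 (Spurious effects).** For each large even $m$, there is a regular market with $p=m^3/2$ schools, $\pi^\circ\equiv1/2$, and $Y(1)=Y(0)\in\{-1,1\}$, with the following property. Fix $\lambda>0$ and a preference kernel $k=e^{-\beta N}$, where $N$ is Kendall's distance and $\beta>0$. With either propensity score, if $\delta\to\delta_0$ as $n\to\infty$, then
$$
\mathbb P(\text{the test reports an effect})\to2\Phi\big\{-(1+\delta_0)z_{1-\alpha/2}/\sqrt\Lambda\big\},
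\qquad cp^{2/3}\le\Lambda\le Cp^{2/3}.
$$

Here $\Phi$ is the normal distribution function and $z_{1-\alpha/2}$ its quantile. With SV's choices of $\delta$, the limit is $1-O(p^{-1/3})$. Validity requires an incremental factor of order $p^{1/3}$.

No market is worse than this. Define $\mathfrak n(\lambda)=\mathbb E\|T_\lambda^{-1}k_X\|^2$, as in SV, and $\mathfrak n_\infty(\lambda)=\operatorname{ess\,sup}\|T_\lambda^{-1}k_X\|^2$.

**Theorem 2 (KRR in any market).** Use the population score, assumed to lie in $(0,1)$. Suppose that $|\tilde Y-f_\lambda(X)|\le B$ under either treatment. With probability at least $1-\eta-4\kappa^2\mathfrak n(\lambda)/n$,
$$
\|\hat f-f_\lambda\|^2\le104\,B^2\log(3/\eta)\,\frac{p^{2/3}\,\mathfrak n_\infty(\lambda)}{n}.
$$
If lists have length at most $\ell$, the same statement holds with the bound $4B^2\ell\,\mathfrak n(\lambda)/(n\eta)$.

So short lists protect KRR, however many schools there are.

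### 3.2 This work: Multipliers that respect capacity

SV's multipliers sum to zero, which mirrors the fixed sample size. Enrollment at a full school is fixed as well. We impose one constraint for each such school, and meet it by shifting the multipliers along the queue.

**Algorithm 1 (Capacity bootstrap).**

1. Call a school *full* if its last seat is taken before the final student's turn. Let student $i$'s *epoch* $j(i)$ be the number of schools already full at her turn.
2. In each bootstrap iteration:
   - Draw $g\sim N(0,I-\mathbf 1\mathbf 1^\top/n)$.
   - Set $t_s=0$ for the population score. Set $t_s=\sum_ig_i\,\mathbb P(\mu_i=s\mid X_1,\dots,X_n)$ for the simulated score.
   - Choose one constant $b_j$ per epoch so that $\xi_i=g_i-b_{j(i)}$ satisfies $\sum_i\xi_i=0$, and $\sum_{i:\mu_i=s}\xi_i=t_s$ for each full school $s$.
3. Let $\tilde t_\alpha$ be the conditional $(1-\alpha)$-quantile of $F\{\mathfrak B(\xi)\}$.

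The $j$th school to fill admits students only in epochs $0,\dots,j-1$, and admits at least one in epoch $j-1$. The last epoch is nonempty. Hence the system is triangular and has a unique solution.

**Theorem 3 (Nominal coverage).** Suppose Assumption 1 holds with distinct cutoffs and overlap, and fix $k$ and $\lambda$. With either propensity score, $\sqrt n(\hat f-f_\lambda)$ converges in law to a centered Gaussian $Z$. The conditional law of $\mathfrak B(\xi)$ converges in probability to the same limit. Consequently, for every seminorm with $F(Z)$ not almost surely zero,
$$
\mathbb P\{\sqrt nF(\hat f-f_\lambda)\le\tilde t_\alpha\}\to1-\alpha .
$$
The seminorm may be consistently estimated, as it is in the test for match effects.

## 4 Nonasymptotic concentration

Let $a(\theta,s)$ be a bounded score and let $W=\sum_ia(\theta_i,\mu_i)$.

**Theorem 4 (Concentration under serial dictatorship).** The following hold in every market.

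(a) If $a$ takes values in $[0,1]$, then $\operatorname{Var}W\le np^{2/3}/3$, and
$$\mathbb P(|W-\mathbb EW|\ge n\epsilon)\le2\exp\{-n\epsilon^2/(2p^{2/3})\}.$$

(b) If $a$ takes values in $H$ and $\|a\|\le B$, then with probability at least $1-\eta$,
$$\|W-\mathbb EW\|^2\le26B^2np^{2/3}\log(3/\eta).$$

(c) If $a$ takes values in $H$, then
$$\mathbb E\|W-\mathbb EW\|^2\le n\,\mathbb E\sum_{s\in\mathcal L(\theta)}\|a(\theta,s)\|^2.$$

In (a) and (b), $p$ may be replaced by $\min(p,n)$.

**Theorem 5 (Sharpness).**

(a) If $n\ge Cp\log p$, some market with $p$ schools and some score in $\{-1,1\}$ have $\operatorname{Var}W\ge cnp^{2/3}$.

(b) For every $p$, there are a regular market and a real score for which the bound in Theorem 4(c) equals $n$ and $\liminf\operatorname{Var}(W)/n\ge1/32$. The variances of the individual summands total at most $n/p$.

Over all markets with $n$ students, the largest variance of a sum of scores in $[0,1]$ is thus $n^{5/3}$, up to a factor $O(\log^{2/3}n)$. In particular, the law of large numbers always holds, with error $O_p(n^{-1/6})$.

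We now state the formula behind both theorems. For a vector $q$ of remaining seats, let $\sigma(\theta,q)$ be the favorite available school. We say that $\theta$ *points to* it. Let $G_{q,s}=\{\theta:\sigma(\theta,q)=s\}$, and let $q-s$ denote $q$ with one seat removed at $s$. Let $w_h(q)$ be the expected total score of $h$ students who face $q$. The influence of a student who has $h$ others behind her is
$$
\Gamma_{h,q}(\theta)=a(\theta,s)+w_h(q-s)-w_h(q),\qquad s=\sigma(\theta,q).
$$

Define an affine map $M_{q,s}$ on functions $u(\theta)$, whenever $P(G_{q,s})>0$. If $q_s\ge2$, it is the identity. If $q_s=1$, it leaves $u$ unchanged outside $G=G_{q,s}$, and on $G$ it sets
$$
M_{q,s}u=\mathbb E(u\mid G)+a(\cdot,s)-\mathbb E\{a(\cdot,s)\mid G\}.\tag{1}
$$

**Proposition 1 (Influence as redistribution).** Let $h$ independent students choose schools $r_1,\dots,r_h$, starting from $q^0=q$, and put $q^j=q^{j-1}-r_j$. Then, averaging over their choices,
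$$
\Gamma_{h,q}=\mathbb E\big[M_{q^0,r_1}\cdots M_{q^{h-1},r_h}\,\Gamma_{0,q^h}\big].
$$

A school fills only once, so at most $p-1$ factors differ from the identity. For scores in $[0,1]$, each such factor gathers some mass and spreads it over a unit interval, keeping its center of mass. A brick in a balanced stack does the same to the load it carries.

## 5 Two extremal markets

### 5.1 A ring of neighborhoods

Let $m\ge8$ and $L$ be even. Campuses are the vertices $v$ of the cycle $\mathbb Z_m$, and neighborhoods are its edges $e$. For each tier $j=1,\dots,L$, there is a school $(v,j)$ at each campus with $v\equiv j \pmod 2$. Thus $p=mL/2$. Schools in tier $L$ are unlimited, and the others have $\lfloor n/p\rfloor$ seats. The pilot schools are those at even campuses.

A student's neighborhood is uniform. It touches exactly one school in each tier, and she lists these in the order $1,\dots,L$. To complete the rankings, extend one neighborhood's list arbitrarily and transport it by the maps $v\mapsto\pm v+2i$. These maps act simply transitively on the edges.

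Take a function $\phi$ on campuses with $|\phi(v)-\phi(v+1)|\le2$. Let $\bar\phi(e)$ be its average over the endpoints of $e$. Let $Y(1)=Y(0)=Y\in\{-1,1\}$, where $\mathbb E(Y\mid e)$ is the value of $\phi-\bar\phi(e)$ at the even endpoint of $e$. The score $a(\theta,(v,j))=(-1)^vY$ then satisfies
$$
\mathbb E\{a(\theta,(v,j))\mid e\}=\phi(v)-\bar\phi(e),\qquad v\in e.\tag{2}
$$
For Theorems 1 and 5(a), we take $L=m^2$, $\omega=2\pi/m$, and $\phi(v)=(2/\omega)\cos(\omega v)$.

The intuition comes from (2). Up to independent noise, $W$ is the sum of $\phi$ over the students' campuses minus the sum of $\bar\phi$ over their homes. Capacities nearly fix the first sum, while the second has variance of order $nm^2$. Excess demand needs about $m^2$ tiers to diffuse around the ring, which takes $p\asymp m^3$ schools.

The effect is visible at the scale of SV's application. Take $m=8$, $L=6$, and $\phi(v)=4-2|v|$ for $|v|\le4$, which gives 24 schools. With the population score, $\Lambda=43/24$, and a nominal 5% test rejects 14% of the time in the limit.

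### 5.2 One group that applies everywhere

There are $p$ equally likely types $0,\dots,p-1$. School $p$ is unlimited, and $\bar q_j=(j+1)/p^2$ for $j<p$. Type $0$ lists $1,2,\dots,p$ in that order. Type $j\ge1$ lists $j$ and then $p$. This market is regular, with $c_j=j/p$. The score is $(-1)^s$ for type $0$ and zero for the others. Type $0$ inherits the noise of every other type, which gives Theorem 5(b).

## 6 Discussion: Lotteries as experiments

A centralized lottery is always informative about bounded averages, but it can be much less informative than independent randomization. Our extremal markets are engineered, and we make no claim about the size of the distortion in Boston. Comparing the two bootstraps on a given data set estimates it.

We leave three questions open. Theorem 4 averages over sampled students, and we have not proved it for every fixed profile of preferences. We do not treat school-specific priorities. Finally, Theorem 3 holds $p$ and $\lambda$ fixed, unlike Theorems 2 and 4.

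## Appendix A: Concentration

**Notation.** Number the students in lottery order, which leaves their types i.i.d. Let $Q_t$ be the seats remaining after $t$ turns. The Doob martingale of $W$ is $\sum_{i\le t}a(\theta_i,\mu_i)+w_{n-t}(Q_t)$. Since $\int\Gamma_{h,q}\,dP=w_{h+1}(q)-w_h(q)$, its increments are
$$
\Delta_t=\Gamma_{n-t,Q_{t-1}}(\theta_t)-\int\Gamma_{n-t,Q_{t-1}}\,dP.\tag{3}
$$

**Proof of Proposition 1.** The maps are affine, so by induction it suffices to show that
$$
\Gamma_{h+1,q}=\sum_rP(G_{q,r})\,M_{q,r}\Gamma_{h,q-r}.\tag{4}
$$
Fix $\theta\in G_{q,s}$. Compute $w_{h+1}(q-s)-w_{h+1}(q)$ by conditioning on the next student, $\theta'\in G_{q,r}$.

If $r\ne s$ or $q_s\ge2$, then $\theta'$ chooses $r$ in both markets, and $\theta$ still points to $s$ at $q-r$. The conditional difference is
$$w_h(q-r-s)-w_h(q-r)=\Gamma_{h,q-r}(\theta)-a(\theta,s).$$
In this case $M_{q,r}$ does not change the value at $\theta$.

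If $r=s$ and $q_s=1$, then $\theta'$ chooses $s'=\sigma(\theta',q-s)$ in the smaller market. The conditional difference is
$$
a(\theta',s')+w_h(q-s-s')-a(\theta',s)-w_h(q-s)=\Gamma_{h,q-s}(\theta')-a(\theta',s).
$$
Averaging over $\theta'$ and adding $a(\theta,s)$ gives (4). ∎

**Overhang.** A *move* changes a real function on a set $G$, preserves its mean on $G$, and leaves its values on $G$ within an interval of length one. Step 2 below is the argument of Paterson et al. (2009).

**Lemma A.1.** Suppose $u$ is obtained from a constant $x$ by at most $p$ moves. Put $\varsigma=p^{2/3}/3$. Then $\operatorname{Var}u\le\varsigma$. If $2\beta^2\varsigma<1$, then also $\mathbb Ee^{\beta(u-x)}\le(1-2\beta^2\varsigma)^{-1/2}$.

*Proof.* Let $I_1,\dots,I_k$ be the closed unit intervals of the moves, and let $u_0=x,\dots,u_k=u$ be the successive functions. Let $B$ be a Brownian motion started at $x$. Put $\tau_0=0$, and let $\tau_j$ be the first time from $\tau_{j-1}$ onward at which $B$ is outside the interior of $I_j$. Write $\tau=\tau_k$.

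1. *Convex order.* For convex $\chi$, let $H_j\chi$ equal the chord of $\chi$ on $I_j$ and equal $\chi$ elsewhere. It is convex, it dominates $\chi$, and it is affine on $I_j$. On the set $G$ of the $j$th move,
$$
\mathbb E\{\chi(u_j)\mid G\}\le H_j\chi\{\mathbb E(u_j\mid G)\}=H_j\chi\{\mathbb E(u_{j-1}\mid G)\}\le\mathbb E\{H_j\chi(u_{j-1})\mid G\}.
$$
Hence $\mathbb E\chi(u_j)\le\mathbb EH_j\chi(u_{j-1})$. Now $H_j$ is the transition operator from $B_{\tau_{j-1}}$ to $B_{\tau_j}$. Iterating gives $\mathbb E\chi(u)\le\mathbb E\chi(B_\tau)$.

2. *Spread.* Let $F_j$ be the distribution function of $B_{\tau_j}$. Put $S_j=\int F_j(1-F_j)$ and $d=F_j-F_{j-1}$. The function $d$ vanishes outside $I_j$ and integrates to zero, while $F_j$ is constant inside $I_j$. Therefore
$$S_j-S_{j-1}=\int(d-2F_jd+d^2)=\int d^2.$$
With $y_j$ the midpoint of $I_j$,
$$\delta_j:=\mathbb E(\tau_j-\tau_{j-1})=\mathbb EB_{\tau_j}^2-\mathbb EB_{\tau_{j-1}}^2=-2\int(y-y_j)\,d(y)\,dy.$$
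By Cauchy–Schwarz, $3\delta_j^2\le\int d^2$. Summing over $j$ gives $S_k\ge3(\mathbb E\tau)^2/p$. On the other hand,
$$S_k=\int_0^1(2t-1)\{F_k^{-1}(t)-x\}\,dt\le(\mathbb E\tau/3)^{1/2}.$$
Together these give $\operatorname{Var}B_\tau=\mathbb E\tau\le\varsigma$.

3. *Exponential moments.* We use Khasminskii's argument. On $\{\tau_{j-1}\le t<\tau_j\}$, the remaining time $\tau-t$ has the same form as $\tau$, with intervals $I_j,\dots,I_k$. Step 2 and the Markov property give $\mathbb E(\tau-t)_+\le\varsigma\,\mathbb P(\tau>t)$. Integrating against $h(h+1)t^{h-1}$ gives $\mathbb E\tau^{h+1}\le(h+1)\varsigma\,\mathbb E\tau^h$, so $\mathbb E\tau^h\le h!\,\varsigma^h$. By Cauchy–Schwarz and the exponential martingale,
$$
\mathbb Ee^{\beta(B_\tau-x)}\le\big\{\mathbb Ee^{2\beta(B_\tau-x)-2\beta^2\tau}\big\}^{1/2}\big\{\mathbb Ee^{2\beta^2\tau}\big\}^{1/2}\le(1-2\beta^2\varsigma)^{-1/2}.
$$

Step 1 transfers both bounds to $u$. ∎

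**Proof of Theorem 4.**

(a) The function $\Gamma_{0,q}=a(\cdot,\sigma(\cdot,q))$ arises from its mean by one move. Each nontrivial map (1) is one more move. So every product in Proposition 1, for $h\le n-1$, takes at most $\min(p,n)$ moves.

By (3), Jensen's inequality, and Lemma A.1, conditionally on the past we have $\mathbb E\Delta_t^2\le\varsigma$ and $\mathbb Ee^{\beta\Delta_t}\le(1-2\beta^2\varsigma)^{-1/2}$. The variance bound follows.

For the tail we may assume $\epsilon\le1$. Take $\beta=\pm\epsilon/p^{2/3}$. Then $y=2\beta^2\varsigma\le1/2$, so
$$-\tfrac12\log(1-y)\le\tfrac34y=\epsilon^2/(2p^{2/3}).$$
Chernoff's bound gives the claim. The same argument works with $\min(p,n)$ in place of $p$.

(b) We use the Gaussian sign representation from the little Grothendieck inequality. Let $\zeta$ be standard Gaussian in $H$. Let $W_\zeta$ be the centered sum for the real score $a_\zeta=\|a\|\operatorname{sign}\langle\zeta,a\rangle\in[-B,B]$. Since $a=(\pi/2)^{1/2}\,\mathbb E_\zeta(\zeta a_\zeta)$, Bessel's inequality gives
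$$\|W-\mathbb EW\|^2\le\tfrac\pi2\,\mathbb E_\zeta W_\zeta^2.$$
Integrating the tail in (a) gives $\mathbb E\exp\{W_\zeta^2/(16B^2np^{2/3})\}\le3$ for each $\zeta$. By Jensen's inequality, $\mathbb E\exp\{\|W-\mathbb EW\|^2/(8\pi B^2np^{2/3})\}\le3$. Apply Markov's inequality and $8\pi<26$.

(c) By (1), a nontrivial map satisfies
$$\mathbb E\|M_{q,s}u\|^2\le\mathbb E\|u\|^2+\mathbb E\{1_{G_{q,s}}\|a(\theta,s)\|^2\}.$$
Each school fills at most once, and $s\in\mathcal L(\theta)$ on $G_{q,s}$. The initial function $\Gamma_{0,q^h}$ is the score at a listed school that has not filled. Hence every product has second moment at most $\mathbb E\sum_{s\in\mathcal L(\theta)}\|a(\theta,s)\|^2$. Apply Jensen's inequality and (3). ∎

**Proof of Theorem 2.** With the population score, $\tilde Y_i$ is a fixed function of $(\theta_i,\mu_i)$. So is $V_i=T_\lambda^{-1}\{\tilde Y_i-f_\lambda(X_i)\}k_{X_i}$. Since $\mathbb E(\tilde Y_i\mid X_i)=f_0(X_i)$, the mean of $V_i$ is $\lambda T_\lambda^{-1}f_\lambda$. The definition of $\hat f$ gives
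$$
\hat f-f_\lambda=\{I+T_\lambda^{-1}(\hat T-T)\}^{-1}\big(\mathbb E_nV_i-\lambda T_\lambda^{-1}f_\lambda\big).\tag{5}
$$
The rankings are i.i.d., so $\mathbb E\|T_\lambda^{-1}(\hat T-T)\|_{\rm HS}^2\le\kappa^2\mathfrak n(\lambda)/n$. Thus the inverse in (5) has norm at most $2$, except with probability $4\kappa^2\mathfrak n(\lambda)/n$. Apply Theorem 4(b) or 4(c), using $\|V_i\|\le B\|T_\lambda^{-1}k_{X_i}\|$. ∎

## Appendix B: Regular markets

**Notation.** Given a score $a$, define *seat prices* by $\rho_s=0$ for $s>K$ and, for $j=K,\dots,1$,
$$
\rho_j=\mathbb E\{a(\theta,j)-a(\theta,\sigma_j)+\rho_{\sigma_j}\mid\sigma_{j-1}=j\}.\tag{6}
$$
The conditioning event has positive probability because $\bar q_j>0$. Put $\gamma_j(\theta)=a(\theta,\sigma_j)-\rho_{\sigma_j}$. By (6), all the $\gamma_j$ have the same mean $\bar\gamma$.

**Lemma B.1 (Linearization).** Under Assumption 1, for a fixed bounded score,
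$$
\mathbb E\Big\|W-\mathbb EW-\sum_i\{a(\theta_i,\mu_i^\circ)-\rho_{\mu_i^\circ}-\bar\gamma\}\Big\|=o(\sqrt n).
$$

*Proof.*

1. Let $\hat c_j$ be the lottery number at which school $j$ fills. We claim that $\hat c_j\to c_j$ in probability for $j\le K$, and that with probability tending to one no other school fills. Use induction over the distinct cutoff values. Given the claim for earlier values, the Glivenko–Cantelli theorem shows that enrollment shares follow their large-market paths until the next school fills. The path of $j$ reaches $\bar q_j$ at $c_j$ with positive slope. Schools tied with $j$ share no applicants with it, so they do not affect it. The paths of later schools are still strictly below capacity at $c_j$.

2. With probability tending to one, the schools on each list therefore fill in the order of their labels. Also $\gamma_j(\theta)=\gamma_{j-1}(\theta)$ unless $j\in\mathcal L(\theta)$. Hence
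$$
W-\sum_{s\le K}q_s\rho_s=\sum_i\Big[\gamma_0(\theta_i)+\sum_{j\le K}1(R_i>\hat c_j)\,(\gamma_j-\gamma_{j-1})(\theta_i)\Big].
$$

3. Suppose $|\hat c_j-c_j|\le\epsilon$. Replacing $\hat c_j$ by $c_j$ changes the right side by a partial sum of centered i.i.d. terms, taken outward from $c_j$ among students with $|R_i-c_j|\le\epsilon$. By Doob's inequality, applied given the lottery numbers, the largest such sum has second moment $O(n\epsilon)$. So the replacement costs $o_p(\sqrt n)$.

4. We have shown that $n^{-1/2}$ times the difference between $W$ and the i.i.d. sum, less a constant, tends to zero in probability. Its variance is bounded by Theorem 4(c). Its mean is then bounded too, so it is bounded in $L^2$ and converges in $L^1$. Centering completes the proof. ∎

Now let $V(\theta,s)$ be the score $V_i$ from the proof of Theorem 2, computed with $\pi^\circ$. Let $\rho$ be its prices, and put $\bar\rho(x)=\mathbb E(\rho_{\mu^\circ}\mid X=x)$. Set $\iota=0$ for the population score and $\iota=1$ for the simulated score. Define
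$$
\psi=V(\theta,\mu^\circ)-\rho_{\mu^\circ}+\iota\,\bar\rho(X).
$$

**Lemma B.2 (Limits).** Under Assumption 1 and overlap, $\sqrt n(\hat f-f_\lambda)\Rightarrow N(0,\operatorname{Cov}\psi)$. The conditional covariance of $\mathfrak B(g)$ converges in probability to $\operatorname{Cov}V(\theta,\mu^\circ)$.

*Proof.* Let $\mathcal A$ be the trivial $\sigma$-field if $\iota=0$, and the one generated by $X_1,\dots,X_n$ if $\iota=1$. By exchangeability, $\pi(x)$ is the ratio of the $\mathcal A$-conditional means of $\#\{i:X_i=x,D_i=1\}$ and $\#\{i:X_i=x\}$. By step 1 above, $\mu_i=\mu_i^\circ$ for all but $o_p(n)$ students. Thus $\pi(x)\to\pi^\circ(x)$ in probability, and likewise for the probability of each school. We work on the $\mathcal A$-measurable event that all the $\pi(x)$ lie in $(0,1)$.

Let $W=\sum_iV(\theta_i,\mu_i)$. The difference $\sum_iV_i-W$ is a finite linear combination of the sums $\sum_iY_i1(X_i=x,D_i=d)$. Its coefficients are $\mathcal A$-measurable and $o_p(1)$. By Theorem 4, each sum is within $O_p(\sqrt n)$ of its conditional mean. Hence
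$$\sum_i\{V_i-\mathbb E(V_i\mid\mathcal A)\}=W-\mathbb E(W\mid\mathcal A)+o_p(\sqrt n).$$

Lemma B.1 holds in $L^1$, so it can be conditioned on $\mathcal A$ to expand the right side. Given the rankings, potential outcomes are independent of assignments. Therefore $\mathbb E(V_i\mid\mathcal A)=\mathbb E\{V(\theta_i,\mu_i^\circ)\mid\mathcal A\}$. It follows that
$$
\sum_iV_i=\sum_i\big\{V(\theta_i,\mu_i^\circ)-\rho_{\mu_i^\circ}+\mathbb E(\rho_{\mu_i^\circ}\mid\mathcal A)\big\}+o_p(\sqrt n).
$$
The summands on the right are i.i.d. with mean $\lambda T_\lambda^{-1}f_\lambda$ and covariance $\operatorname{Cov}\psi$. Identity (5) holds for either propensity score, and the first claim follows.

The conditional covariance of $\mathfrak B(g)$ is the sample covariance of the $\hat V_i$. The second claim follows because $\max_i\|\hat V_i-V(\theta_i,\mu_i)\|=o_p(1)$. ∎

**Proof of Theorem 3.** Divided by $n$, the matrix of the system for $b$ converges to a triangular matrix. Its diagonal entries are $(c_j-c_{j-1})P(\sigma_{j-1}=j)$ and $1-c_K$, which are all positive. The right sides of the system are $O_p(\sqrt n)$. Hence $b_j=O_p(n^{-1/2})$.

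The constraints give $\sum_i\xi_i(\rho_{\mu_i}+\bar\gamma)=\sum_{s\le K}t_s\rho_s$. Using also $\sum_ig_i=0$, we obtain
$$
\sum_i\xi_i\hat V_i=\sum_ig_i\big\{\hat V_i-\rho_{\mu_i}+\iota\,\mathbb E(\rho_{\mu_i}\mid X_1,\dots,X_n)\big\}-\sum_jb_j\sum_{i:j(i)=j}(\hat V_i-\rho_{\mu_i}-\bar\gamma).
$$
Each epoch sum is $o_p(n)$, because $\mathbb E\gamma_j=\bar\gamma$. So the last term is $o_p(\sqrt n)$. The first term, divided by $\sqrt n$, is conditionally Gaussian with covariance tending to $\operatorname{Cov}\psi$.

A nondegenerate seminorm of a centered finite-dimensional Gaussian has a continuous distribution function that is strictly increasing on $[0,\infty)$. The coverage statement follows. ∎

## Appendix C: Lower bounds

**Notation.** On the ring, let $A\phi(v)=\{\phi(v-1)+\phi(v+1)\}/2$. Norms and inner products are those of $L^2(P)$. For the cosine, $|\phi|\le2/\omega$, the function $\bar\phi$ is centered, and
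$$\|\bar\phi\|=(2/\omega)\cos(\omega/2)/\sqrt2\ge0.6\,(2/\omega).$$

**Proof of Theorem 1.** The ring is regular, with cutoff $j/L$ for tier $j<L$. Tiers alternate between the sectors, so $\pi^\circ\equiv1/2$. Also $f_0=f_\lambda=0$. Every student ranks her best pilot school second, so there is one group and $F(f)=|\mathbb E_nf(X)|$.

Kendall's distance is invariant under relabeling the schools. Hence $\bar k=\mathbb Ek_X$ takes one value $\nu>0$ on the support of $X$, and $T\bar k=\nu\bar k$. The functional $f\mapsto\mathbb Ef(X)=\langle f,\bar k\rangle$ therefore maps $V(\theta,s)$ to $2\nu(\nu+\lambda)^{-1}a(\theta,s)$. Moreover $\operatorname{Var}a(\theta,\mu^\circ)=1$. Lemma B.2 gives the stated limit with
$$\Lambda=\operatorname{Var}\{a(\theta,\mu^\circ)-\rho_{\mu^\circ}+\iota\bar\rho(X)\},$$
where $\rho$ now denotes the prices of $a$.

By (2) and (6), $\phi-\rho(\cdot,j)=A\{\phi-\rho(\cdot,j+1)\}$. Hence
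$$
\rho(v,j)=\phi(v)-A^{L-j}\phi(v).\tag{7}
$$
For the cosine, this equals $\{1-(\cos\omega)^{L-j}\}\phi(v)$, so $\Lambda\le Cm^2$.

The tier $J$ of $\mu^\circ$ is uniform and independent of $e$. Project away the functions of $e$, and use $|a|=1$ and $|\phi(v)-\bar\phi(e)|\le1$. This gives
$$\sqrt\Lambda\ge\|\bar\phi\|\operatorname{sd}\{(\cos\omega)^{L-J}\}-2.$$
As $m\to\infty$, $(\cos\omega)^{L-J}$ converges in law to $e^{-2\pi^2U}$ with $U$ uniform. So $\Lambda\ge cm^2$ for large $m$. ∎

For the 24-school example, (7) gives $a-\rho=A^{6-j}\phi(v)-\bar\phi(e)$, which is centered. Its mean squares in tiers $1,\dots,6$ are $\frac{13}4,\frac52,2,1,1,1$. Their average is $43/24$.

**Proof of Theorem 5(a).** If $p<256$, let everyone rank an unlimited school first and use independent signs as scores. Otherwise use the ring with the largest even $m$ such that $m^3/2\le p$, and leave any extra schools unlisted. For large $C$, the common capacity $q$ is at least $16\log(60p)$.

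Continue the queue with infinitely many students. Let $\mathcal E$ be the event that the schools on every list fill in tier order.

1. *The event $\mathcal E$ is likely.* Let each neighborhood send students at Poisson rate one. A school then gains students at a rate equal to the number of neighborhoods pointing to it. The same Markov chain results if each school runs its own unit-rate Poisson clock at that speed. So school $(v,j)$ fills when its accumulated speed reaches $\zeta_{v,j}$, where the $\zeta_{v,j}$ are independent $\mathrm{Gamma}(q,1)$ variables.

   Define $\tau(\cdot,0)=0$ and
$$\tau(v,j)=\tfrac12\{\tau(v-1,j-1)+\tau(v+1,j-1)+\zeta_{v,j}\}.$$
   Suppose that $\zeta_{v,j}>|\tau(v+1,j-1)-\tau(v-1,j-1)|$ for all schools with $j<L$. Then $\tau(v,j)$ exceeds both preceding times. By induction on $j$, the $\tau(v,j)$ are the filling times, and $\mathcal E$ holds.

   Each such difference is a linear combination of the $\zeta$'s, with coefficients $\frac12\{A^h(v+1,u)-A^h(v-1,u)\}$. These sum to zero. By Parseval's identity, their squares sum to at most
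$$\sum_{h\ge0}\frac1m\sum_{l=0}^{m-1}\sin^2(\omega l)\cos^{2h}(\omega l)\le1.$$
   For $|y|\le1/2$ we have $\mathbb Ee^{y(\zeta-q)}\le e^{qy^2}$. Chernoff's bound with parameter $1/4$ shows that a difference reaches $q/2$ in absolute value with probability at most $2e^{-q/16}$. Likewise $\mathbb P(\zeta\le q/2)\le e^{-q/16}$. Thus $\mathbb P(\mathcal E^c)\le3pe^{-q/16}\le1/20$.

2. *Many tiers fill after the midpoint.* On $\mathcal E$, adjacent neighborhoods always point to tiers that differ by at most one, since they share every second school. So at any time the tiers pointed to differ by at most $m/2$.

   Each limited tier has between $0.9n/L$ and $n/L$ seats. Before a turn $t\le n/2$, nobody therefore points beyond tier $0.56L+1+m/2$. The limited tiers hold fewer than $n-1$ students. So after turn $n-1$, everybody points to tier $L-m/2$ or beyond. Hence at least $0.44L-m-2\ge L/4+1$ consecutive tiers have all their schools fill during turns $t,\dots,n-1$.

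3. *The moves are averages.* Along the realized run, put
$$u_t=M_{Q_{t-1},\mu_t}\cdots M_{Q_{n-2},\mu_{n-1}}\Gamma_{0,Q_{n-1}}.$$
   Proposition 1 gives $\mathbb Eu_t=\mathbb E\Gamma_{n-t,Q_{t-1}}$. Let $h_t(e)$ be $\bar\phi(e)$ plus the mean of $u_t$ over the types in neighborhood $e$. By (1) and (2), each nontrivial map acts on this transformed function by averaging it over the neighborhoods that point to the school being filled. The initial transformed function takes values of $\phi$. So $|h_t|\le2/\omega$ always.

   On $\mathcal E$, each average is over both neighborhoods of a campus. Disjoint averages commute, and overlapping ones occur in tier order, so the product can be sorted by tier. After one complete tier, the function is indexed by the campuses of one parity. Each further complete tier applies $A$.

   A centered function on one parity class is orthogonal to $1$ and to $(-1)^v$. So $A$ multiplies its norm by at most $\cos\omega$. The remaining averages are contractions that preserve the mean. By step 2, for $t\le n/2$ and on $\mathcal E$,
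$$\operatorname{sd}(h_t)\le(\cos\omega)^{L/4}\,(2/\omega)\le e^{-\pi^2/2}\,(2/\omega)\le0.01\,(2/\omega).$$

4. *Conclusion.* We have $\langle u_t,\bar\phi\rangle=\langle h_t,\bar\phi\rangle-\|\bar\phi\|^2$. Thus, for $t\le n/2$,
$$\frac{|\mathbb E\langle u_t,\bar\phi\rangle|}{\|\bar\phi\|}\ge(0.6-0.01-0.05)\,\frac2\omega\ge\frac1\omega.$$
   Since $\bar\phi$ is centered, (3) and Cauchy–Schwarz give $\mathbb E\Delta_t^2\ge\omega^{-2}$. Therefore $\operatorname{Var}W\ge\lfloor n/2\rfloor\,\omega^{-2}\ge cnp^{2/3}$. ∎

**Proof of Theorem 5(b).** In the market of Section 5.2, the bound of Theorem 4(c) equals $n$, and each summand has second moment $1/p$. Equation (6) reads $\rho_j=(-1)^j+\rho_{j+1}/2$, with $\rho_p=0$. By induction, $(-1)^j\rho_j\in[1/2,1]$ for $j<p$.

Given type $j\ge1$, the variable $a(\theta,\mu^\circ)-\rho_{\mu^\circ}$ has variance $\rho_j^2c_j(1-c_j)$. Lemma B.1 and Fatou's lemma give
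$$
\liminf_n\frac{\operatorname{Var}W}n\ge\frac1{4p}\sum_{j<p}\frac jp\Big(1-\frac jp\Big)=\frac{p^2-1}{24p^2}\ge\frac1{32}.\qquad∎
$$

## References

Abdulkadiroğlu, A., Angrist, J., Narita, Y., and Pathak, P. (2017). Research design meets market design: Using centralized assignment for impact evaluation. *Econometrica* 85.

Agarwal, N. and Somaini, P. (2018). Demand analysis using strategic reports: An application to a school choice mechanism. *Econometrica* 86.

Azevedo, E. and Leshno, J. (2016). A supply and demand framework for two-sided matching markets. *Journal of Political Economy* 124.

Chacon, R. and Walsh, J. (1976). One-dimensional potential embedding. *Séminaire de Probabilités X*.

Che, Y.-K. and Kojima, F. (2010). Asymptotic equivalence of probabilistic serial and random priority mechanisms. *Econometrica* 78.

Chen, J. (2021). Nonparametric treatment effect identification in school choice. arXiv:2112.03872.

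Klosin, S. and Roth, J. (2026). Simple standard errors for complicated (quasi-)experimental designs. arXiv:2610.12674.

Munro, E. (2025). Causal inference under interference through designed markets. arXiv:2504.07217.

Paterson, M., Peres, Y., Thorup, M., Winkler, P., and Zwick, U. (2009). Maximum overhang. *American Mathematical Monthly* 116.

Singh, R. and Vijaykumar, S. (2023). Kernel ridge regression inference with applications to preference data. arXiv:2302.06578, draft of July 2026.
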